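\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\hU}{\widehat U}

\title{Topological Invariance in Learning at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Yang, Poggio, Chuang and Ziyin proved that a permutation-equivariant, $K$-Lipschitz learning rule moves the set of neurons by homeomorphisms if the learning rate is below $1/K$. We replace this restriction by a sharp condition on dimension. Let the neurons of an infinitely wide layer have $D$ weights each and start on a set of dimension $d<D$. After an arbitrarily small random perturbation of the initialization, almost surely no point is ever occupied by more than $\lfloor D/(D-d)\rfloor$ neurons. In particular, if $2d<D$, every training step is a homeomorphism, and a diffeomorphism when the set is a manifold. This holds for gradient descent, SGD, momentum and Adam, with arbitrary learning rates, data and $C^2$ losses, when the activation is the sigmoid, $\tanh$, or almost any analytic function. The multiplicity bound and the threshold $2d<D$ are optimal. The proof combines a general-position argument that allows feedback between neurons with a finiteness theorem for training maps, which for the sigmoid and $\tanh$ follows from the Ax--Schanuel theorem.
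\end{abstract}

\section{Introduction}

One way to study the training of a large neural network is to ask what training cannot change. The neurons of a layer are interchangeable, so they can be regarded as a subset $S^{(t)}$ of $\R^D$, where $D$ is the number of weights of one neuron. A training step then induces a map $\hU^{(t)}:S^{(t)}\to S^{(t+1)}$. The main theorem of \citet{ypcz} concerns equivariant, $K$-Lipschitz rules with learning rate $\eta$. It states that $\hU^{(t)}$ is a homeomorphism if $\eta K<1$, and a diffeomorphism if, in addition, the rule is smooth and $S^{(t)}$ is open. For $\eta K\ge1$ it gives only a continuous surjection, which is a quotient map when $S^{(t)}$ is compact.

The second case is the usual one in practice, since gradient descent tends to drive the sharpness up to $2/\eta$ \citep{cohen}. A quotient map may collapse all the neurons to a point. This leaves open whether large steps really destroy the topology of the neurons, and how much merging they can cause.

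We answer both questions for a class of dynamics that includes the standard optimizers. With no bound on the learning rates, we prove that:
\begin{enumerate}[itemsep=0pt,leftmargin=20pt]
\item For every initialization, the covering dimension and the Hausdorff dimension of $S^{(t)}$ are constant in time.
\item For almost every initialization of dimension $d<D$, at most $\lfloor D/(D-d)\rfloor$ neurons ever share a point, and almost every neuron never meets another.
\item If $2d<D$, then for almost every initialization all the maps $\hU^{(t)}$ are homeomorphisms. For manifolds they are diffeomorphisms.
\item These bounds are optimal. For $D/2\le d<D$, one gradient step of a sigmoid network can change the topology for an open set of initializations.
\end{enumerate}
The critical quantity for generic topological breakdown is thus the ratio $d/D$. Our hypotheses differ from those of \citet{ypcz}, and some change is unavoidable: equivariance and Lipschitz continuity alone do not allow any threshold above $1/K$, even for generic curves. We verify the new hypotheses for neural networks without any assumption on the data.

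\Cref{sec:background} discusses earlier work and \Cref{sec:prelim} fixes the setting. \Cref{sec:theory} states the general theorems, and \Cref{sec:examples} applies them to neural networks. \Cref{sec:sharp} shows that they are sharp, and \Cref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Background}\label{sec:background}

\paragraph{Permutation Symmetry.} Viewing training as a map between sets of neurons, and asking for its topological and measure-theoretic properties, is the approach of \citet{ypcz}. Their Theorems 1 and 2 are the closest earlier results. We describe each neuron as a function of its initial position and of quantities shared by all neurons, as is customary in mean-field theory \citep{chizat,mei}.

\paragraph{Critical Learning Rates.} We know of no earlier theorem on the invariance of the neuron topology beyond $1/K$. \citet{craciun} prove that, for piecewise analytic networks and almost all step sizes, the gradient descent map on the full parameter space pulls null sets back to null sets. That property concerns almost every point and does not control the uncountably many pairs in a continuum of neurons; see the example in \Cref{prop:necessary}. \citet{chen} and \citet{ramachandran} study how gradient noise attracts neurons to one another. Our results concern exact collisions at finite times and are compatible with such attraction.

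\paragraph{Topology.} The inequality $2d<D$ is that of Whitney's embedding theorem \citep{whitney}, and the multiplicity bound is the classical general-position count. Polynomial perturbations and box dimension were used for embedding theorems by \citet{sauer}. \citet{baranski} showed that $d<D$ suffices for injectivity on a set of full measure, and \citet{ichiki} treats compositions whose outer map is perturbed. We use the dimension counting of this literature. In our problem, however, only the input may be perturbed. The outer map is given by training, has singularities, and itself depends on the input.

\paragraph{Transcendence.} We use the functional form of Schanuel's conjecture proved by \citet{ax}, which \citet{marcotte} have applied to interpolation by attention networks. That generic functions have similar transcendence properties is a known theme \citep{wilkie,legal}. We prove the version we need by taking more sample points than there are parameters, a device familiar from \citet{sontag}.

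\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} The index set is a compact set $I\subset\R^n$ of upper box dimension $d$, for example a compact $d$-dimensional submanifold. It carries a Borel probability measure $m$ without atoms. Finite widths are treated in \Cref{sec:width}. Fix a closed cube $\Omega$ with $I$ in its interior, and put $\cE=C^2(\Omega,\R^D)$. ``Locally Lipschitz'' means Lipschitz on bounded sets.

\paragraph{Problem Setting.} An initialization is a map $\phi\in\cE$. It places neuron $i\in I$ at $x_i^{(0)}=\phi(i)$, and training moves that neuron to $x_i^{(t)}\in\R^D$ at time $t\in\mathbb N$. The vector $x_i^{(t)}$ consists of weights only and contains no optimizer state. We write
\[
S^{(t)}=\{x_i^{(t)}:i\in I\},\qquad \hU^{(t)}\big(x_i^{(t)}\big)=x_i^{(t+1)},
\]
the latter whenever it is well defined. The distribution of $x_i^{(t)}$ under $m$ is $\mu^{(t)}$.

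A \emph{random perturbation} of $\phi_0\in\cE$ is a map
\begin{equation}\label{eq:perturb}
\phi(i)=\phi_0(i)+\sum_{\nu\in\mathbb N^n}\xi_\nu\, i^\nu ,
\end{equation}
where $i^\nu$ runs over the monomials, the $\xi_\nu\in\R^D$ are independent and have densities, and the series converges in $\cE$ almost surely. Taking the $\xi_\nu$ uniform on sufficiently small balls makes $\|\phi-\phi_0\|_\cE$ as small as desired.

We consider the following properties of the dynamics, each required for all $t$.
\begin{itemize}[leftmargin=13pt]
\item \textbf{(Q1) Coupling Property.} There are a separable normed space $\cC_t$, a locally Lipschitz map $F_t:\R^D\times\cC_t\to\R^D$ and a map $c_t:\cE\to\cC_t$ such that $F_0(x,c)=x$ and
\[
x_i^{(t)}=F_t\big(\phi(i),c_t(\phi)\big).
\]
Moreover, for every $R$ there is a constant $L_{t,R}$ such that
\[
\|c_t(\phi)-c_t(\phi')\|\le L_{t,R}\int_I\|\phi-\phi'\|\,dm
\qquad\text{if }\|\phi\|_\cE,\|\phi'\|_\cE\le R .
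\]
We call $c_t$ the \emph{context}. This is the mean-field form of equivariance: all neurons obey the same rule, and a set of neurons of small mass has little influence on the others.

\item \textbf{(Q2) Branch Property.} There are countably many Lipschitz maps $G_\alpha:\R^D\times\cC_t\to\R^D$ such that every pair $(x,c)$ satisfies
\[
x=G_\alpha\big(F_t(x,c),c\big)\quad\text{for at least one }\alpha .
\]
Thus $F_t(\cdot,c)$ may fold space many times, and its Jacobian may be singular.

\item \textbf{(Q3) Smoothness Property.} The derivative $\partial_xF_t$ exists and is locally Lipschitz in $(x,c)$.
\end{itemize}
None of these Lipschitz constants has to be small. All three properties are verified for neural networks in \Cref{sec:examples}.

\section{Topological Properties of Learning}\label{sec:theory}

We begin with two lemmas. If $k$ neurons meet at a point $\lambda$, then Q2 expresses their $k$ initial positions as functions of $\lambda$ and the context. For a fixed context, this confines a point of $\R^{kD}$ to a set of dimension at most $D$. The first lemma shows that such a set is avoided even though the context moves with the initialization.

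A \emph{probe} $\tau$ of size $k$, with its evaluation $J_\tau\phi\in\R^{kD}$, is one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a tuple $\tau=(i_1,\dots,i_k)$ of distinct points of $I$, with $J_\tau\phi=(\phi(i_1),\dots,\phi(i_k))$;
\item for $k=2$, a pair $\tau=(i,u)$ of a point of $I$ and a unit vector in $\R^n$, with $J_\tau\phi=(\phi(i),\partial_u\phi(i))$.
\end{enumerate}

\begin{lemma}[Avoidance]\label{lem:avoid}
Assume Q1, and let $\Gamma:\R^D\times\cC_t\to\R^{kD}$ be Lipschitz. Let $T$ be a set of probes of size $k$, all of one kind. Suppose that $T$ is a countable union of compact sets of upper box dimension less than $(k-1)D$. Then a random perturbation $\phi$ almost surely satisfies
\[
J_\tau\phi\ne\Gamma\big(\lambda,c_t(\phi)\big)\qquad\text{for all }\tau\in T,\ \lambda\in\R^D .
\]
\end{lemma}

The second lemma shows that the tangent vectors collapsed by training also form a family with $D$ parameters.

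\begin{lemma}[Collapsed Directions]\label{lem:tangent}
Assume Q1--Q3. For each $t$ there are countably many Lipschitz maps $\Gamma_\beta:\R^D\times\cC_t\to\R^{2D}$ such that, whenever $\partial_xF_t(x,c)v=0$, we have $(x,v)=\Gamma_\beta(\lambda,c)$ for some $\beta$ and some $\lambda\in\R^D$.
\end{lemma}

\subsection{Topological Invariance}

\begin{theorem}[Main]\label{thm:main}
Assume Q1 and Q2.
\begin{enumerate}[label=\roman*.,leftmargin=20pt]
\item For every $\phi\in\cE$ and every $t$, the map $x_i^{(0)}\mapsto x_i^{(t)}$ is a Lipschitz quotient map with countable fibres. The sets $S^{(0)}$ and $S^{(t)}$ have the same covering dimension and the same Hausdorff dimension.
\end{enumerate}
If $\phi$ is a random perturbation of any $\phi_0\in\cE$, then almost surely the following hold for all $t$ simultaneously.
\begin{enumerate}[label=\roman*.,leftmargin=20pt,start=2]
\item If $d<D$, then for every $y\in\R^D$,
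\[
\#\{i\in I:x_i^{(t)}=y\}\le\Big\lfloor\frac{D}{D-d}\Big\rfloor .
\]
\item If $2d<D$, then $i\mapsto x_i^{(t)}$ is a homeomorphism from $I$ to $S^{(t)}$. Hence $\hU^{(t)}$ is well defined and is a homeomorphism.
\item If $2d<D$, Q3 holds and $I$ is a smooth submanifold, then $i\mapsto x_i^{(t)}$ is a $C^1$ embedding. Hence $\hU^{(t)}$ is a bi-Lipschitz $C^1$-diffeomorphism between submanifolds of $\R^D$.
\end{enumerate}
\end{theorem}

The proof is in \Cref{app:main}. Part i strengthens the quotient-map statement of \citet{ypcz}. Parts iii and iv give their homeomorphism and diffeomorphism conclusions without the hypothesis $\eta K<1$. Part ii limits the breakdown in the dimensions where it can occur.

\paragraph{Role of $K$.} A small learning rate is one way to obtain Q2. Assume Q1, and suppose that $F_t(\cdot,c)$ is a composition of $t$ maps $x\mapsto x+\eta u(x)$, each $u$ being $K$-Lipschitz, with $\eta K<1$. On each ball there is then a constant $C$ with
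\[
(1-\eta K)^t\|x-x'\|\le\|F_t(x,c)-F_t(x',c')\|+C\|c-c'\|.
\]
So $x$ is a Lipschitz function of $(F_t(x,c),c)$ there, and one branch per ball suffices. \Cref{thm:main} shows that countably many branches do as well as one for generic sets of dimension below $D/2$.

\subsection{Measure Invariance}

\citet[Theorem 2]{ypcz} show that $\hU^{(t)}$ is an isomorphism of probability spaces when $\eta K<1$. Up to null sets, this persists throughout the range $d<D$.

\begin{theorem}\label{thm:measure}
Assume Q1 and Q2.
\begin{enumerate}[label=\roman*.,leftmargin=20pt]
\item For every $\phi$, if $\mu^{(0)}$ has a Lebesgue density, then so does every $\mu^{(t)}$.
\item Let $d<D$ and let $\phi$ be a random perturbation. Almost surely, $m$-almost every $i$ satisfies $x_i^{(t)}\ne x_j^{(t)}$ for all $j\ne i$ and all $t$. Each $\hU^{(t)}$ is then a measure-preserving Borel isomorphism between subsets of full measure of $(S^{(t)},\mu^{(t)})$ and $(S^{(t+1)},\mu^{(t+1)})$.
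\end{enumerate}
\end{theorem}

\section{Examples: Gradient Descent and Adam}\label{sec:examples}

Consider a hidden layer with activation $\sigma$ and neurons $x_i=(w_i,a_i)\in\R^p\times\R^q$, so that $D=p+q$. The rest of the network has finitely many parameters $\theta$, with a fixed initial value. At step $t$ the layer receives finitely many inputs $z_{t,b}(\theta)\in\R^p$, and the loss is
\[
\ell_t\big(\theta,(o_b)_b\big),\qquad o_b=\int_I a_i\,\sigma\big(\langle w_i,z_{t,b}(\theta)\rangle\big)\,dm(i).
\]
The functions $\ell_t$ and $z_{t,b}$ are arbitrary $C^2$ functions, fixed in advance. They encode the data, the order of the batches and the other layers. Batches drawn independently of $\phi$ are covered by conditioning, and a bias is a constant coordinate of $z_{t,b}$.

Let $r_{t,b}=\partial\ell_t/\partial o_b$, evaluated at the current parameters. The gradient of a neuron $(w,a)$, per unit mass, is
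\begin{equation}\label{eq:grad}
g_a^{(t)}=\sum_b\sigma(\langle w,z_{t,b}\rangle)\,r_{t,b},\qquad
g_w^{(t)}=\sum_b\langle a,r_{t,b}\rangle\,\sigma'(\langle w,z_{t,b}\rangle)\,z_{t,b}.
\end{equation}

\subsection{Optimizers}

An optimizer is \emph{admissible} if it updates each block $u\in\{w_i,a_i,\theta\}$ by
\begin{equation}\label{eq:opt}
u^{(t+1)}=\rho_t\,u^{(t)}-\eta_t\,\Psi_t\big(g_u^{(0)},\dots,g_u^{(t)}\big).
\end{equation}
Here $\eta_t$ is any real number, $\rho_t\ne0$ allows for weight decay, and $\Psi_t$ is locally Lipschitz and semialgebraic (its graph is a finite Boolean combination of polynomial inequalities). These data may depend on the type of block, but not on $i$. The optimizer is \emph{smooth} if each $\Psi_t$ has a locally Lipschitz derivative.

\paragraph{Gradient Descent.} For gradient descent, SGD and momentum, $\Psi_t$ is linear. They are admissible and smooth.

\paragraph{Adam.} For Adam \citep{adam} with $\epsilon>0$, $0\le\beta_1<1$ and $0<\beta_2<1$, each coordinate of $\Psi_t$ has the form $l(g)/(\epsilon+N(g))$. Here $g\in\R^{t+1}$ is the gradient history of that coordinate, $l$ is linear, and $N$ is a weighted Euclidean norm. This function is semialgebraic. Away from zero its gradient is
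\[
\frac{\nabla l}{\epsilon+N}-\frac{l\,\nabla N}{(\epsilon+N)^2},
\]
and at zero its gradient is $\nabla l/\epsilon$. The map $l\,\nabla N$ is positively homogeneous of degree one and smooth away from zero, so its extension by zero is Lipschitz. Hence Adam is admissible and smooth.

\subsection{Activations}

Call a real-analytic function $\sigma:\R\to\R$ \emph{rigid} if, for every $l\ge1$ and every semialgebraic map $H:\R^{2l}\to\R^l$, the equation
\begin{equation}\label{eq:rigid}
y=H\big(\sigma(y),\sigma'(y)\big)
\end{equation}
has finitely many solutions in each bounded subset of $\R^l$. Here $\sigma$ and $\sigma'$ act coordinatewise.

\begin{proposition}\label{prop:rigid}
The following functions are rigid.
\begin{enumerate}[label=\roman*.,leftmargin=20pt]
\item The function $f(e^y)$, for any real rational function $f$ without poles in $(0,\infty)$. This includes the sigmoid and $\tanh$.
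\item Almost surely, the function $\sigma_0(y)+\sum_{j\ge0}\zeta_jy^j$. Here $\sigma_0$ is any real-analytic function on $\R$, and the $\zeta_j$ are independent random variables with densities such that the series almost surely converges everywhere.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:network}
Let $\sigma$ be rigid and the optimizer admissible. For all learning rates, data and losses as above, Q1 and Q2 hold, and each $F_t(\cdot,c)$ is finite-to-one on bounded sets. If the optimizer is smooth, Q3 holds too. In particular, all conclusions of \Cref{thm:main,thm:measure} apply to sigmoid and $\tanh$ layers trained by gradient descent, SGD, momentum or Adam at arbitrary learning rates.
\end{theorem}

The proof runs the optimizer backwards, an idea used for another purpose by \citet{maclaurin}. Fix the context and the final position of a neuron. Its whole history is then a semialgebraic function of the values that $\sigma$ and $\sigma'$ took along the way. Its pre-activations therefore solve an equation of the form \eqref{eq:rigid}.

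\subsection{Finite Width and Fresh Data}\label{sec:width}

A layer of width $h$, in mean-field scaling, is obtained by replacing $m$ with the uniform measure $m_h$ on $h$ points of $I$. Every bijection between finite sets is a homeomorphism, so the informative statement is a distortion bound that is uniform in $h$.

\begin{proposition}\label{prop:width}
Let $\sigma$ be rigid, the optimizer admissible and smooth, and $I$ a smooth submanifold with $2d<D$. Suppose that $m_h\to m$ weakly. For almost every random perturbation $\phi$ and every $t_0$, there are $C$ and $h_0$ such that every network of width $h\ge h_0$ satisfies
\[
C^{-1}\|i-j\|\le\|x_i^{(t)}-x_j^{(t)}\|\le C\|i-j\|
\]
for all of its neurons $i,j$ and all $t\le t_0$.
\end{proposition}

GELU, SiLU and softplus satisfy $\sigma(y)-\sigma(-y)=y$. They are therefore not rigid, although their random perturbations are. When every batch is fresh, neither the activation nor the initialization has to be perturbed.

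\begin{proposition}\label{prop:fresh}
Let $\sigma$ have a locally Lipschitz derivative, allow $m$ to have atoms, and train by plain SGD with arbitrary learning rates. Suppose that the loss is a sum over the examples of the batch, each of which gives the layer one input $z_{t,b}$. Suppose also that, conditionally on the past, these examples are independent and each $z_{t,b}$ has a density on $\R^p$. If $2d+1<p$, then for every $\phi\in\cE$, almost surely every $\hU^{(t)}$ is a homeomorphism.
\end{proposition}

\section{Sharpness}\label{sec:sharp}

The bound in \Cref{thm:main}.ii equals one when $2d<D$. In all the remaining dimensions it is attained by an ordinary network, and the topology does change.

\begin{proposition}\label{prop:sharp}
Let $d,D$ be integers with $D/2\le d<D$, let $I$ be the $d$-sphere, and let $\eta>0$. There are a finite data set, a measure $m$ with positive density, and a nonempty open set of initializations $\phi\in\cE$ embedding $I$, with the following property. For a two-layer sigmoid network with square loss, the first gradient step of size $\eta$ sends $\lfloor D/(D-d)\rfloor$ distinct neurons to one point, and $S^{(1)}$ is not homeomorphic to $S^{(0)}$.
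\end{proposition}

Neither the branch property nor the exceptional null set can be omitted.

\begin{proposition}\label{prop:necessary}
Let $D\ge3$ and let $I$ be a circle, so that $2d<D$.
\begin{enumerate}[label=\roman*.,leftmargin=20pt]
\item The gradient rule $x_i\mapsto x_i-\eta\nabla V(x_i)$, with $V(x)=K\sqrt{1+\|x\|^2}$, satisfies Q1 and Q3, and $\nabla V$ is analytic and $K$-Lipschitz. For every $\eta>1/K$, the map $\hU^{(0)}$ is not injective for a nonempty open set of embeddings of $I$.
\item For every $\eta>0$ there are a sigmoid network as in \Cref{sec:examples} and an embedding of $I$ for which the first gradient step is not injective.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

\paragraph{Phase Transition.} The value $1/K$ is the exact threshold for a statement about all equivariant Lipschitz rules. For the networks of \Cref{thm:network}, a large step can fold the ambient space, but it cannot contract a curve to a point. A generic set of dimension below $D/2$ passes through all the folds without touching itself. This remains true at and beyond the edge of stability.

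\paragraph{Topology.} The MNIST experiment of \citet{ypcz} starts a sigmoid layer on a $2$-sphere, with $D\ge794$. At infinite width, and after an arbitrarily small random perturbation, \Cref{thm:network} shows that this set almost surely remains a sphere at any given learning rate. The Betti numbers reported in that experiment belong to a finite sample at a scale of one quarter of its diameter. A diffeomorphism can change such numbers, so their variation does not by itself show that neurons have merged.

\paragraph{Limitations.} Our distortion constants are not explicit and may deteriorate with time, so neurons can still converge to one another as $t\to\infty$. The exceptional null set depends on the data and the learning rates. With reused data, the finite-width result requires a width that is large in terms of the time horizon. Whether Q2 holds for unperturbed GELU, SiLU or softplus on generic data remains open. ReLU is outside our setting, because its gradient is discontinuous.

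\begin{thebibliography}{99}

\bibitem[Ax(1971)]{ax}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Bara\'nski et~al.(2020)]{baranski}
K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33, 2020. arXiv:1811.05959.

\bibitem[Chen et~al.(2023)]{chen}
F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

\bibitem[Chizat \& Bach(2018)]{chizat}
L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem[Cohen et~al.(2021)]{cohen}
J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065, 2021.

\bibitem[Cr\u{a}ciun \& Ghoshdastidar(2025)]{craciun}
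A.~Cr\u{a}ciun and D.~Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.

\bibitem[van~den Dries(1998)]{vdd}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[van~den Dries \& Miller(1996)]{vddm}
L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem[Hurewicz \& Wallman(1941)]{hw}
W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Ichiki(2021)]{ichiki}
S.~Ichiki. A refined transversality theorem on linear perturbations and its applications. arXiv:2101.00854, 2021.

\bibitem[Kingma \& Ba(2015)]{adam}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[Le~Gal(2010)]{legal}
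O.~Le~Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 19, 2010.

\bibitem[Maclaurin et~al.(2015)]{maclaurin}
D.~Maclaurin, D.~Duvenaud, and R.~P. Adams. Gradient-based hyperparameter optimization through reversible learning. \emph{ICML}, 2015.

\bibitem[Marcotte \& Bruna(2026)]{marcotte}
S.~Marcotte and J.~Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

\bibitem[Mei et~al.(2019)]{mei}
S.~Mei, T.~Misiakiewicz, and A.~Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015, 2019.

\bibitem[Ramachandran \& Sra(2026)]{ramachandran}
S.~N. Ramachandran and S.~Sra. Percolation dynamics in optimization: Variance cascades and nested symmetry. arXiv:2609.02373, 2026.

\bibitem[Sauer et~al.(1991)]{sauer}
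T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{Journal of Statistical Physics}, 65:579--616, 1991.

\bibitem[Sontag(2002)]{sontag}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[Whitney(1936)]{whitney}
H.~Whitney. Differentiable manifolds. \emph{Annals of Mathematics}, 37:645--680, 1936.

\bibitem[Wilkie(2005)]{wilkie}
A.~J. Wilkie. Liouville functions. In \emph{Logic Colloquium 2000}, Lecture Notes in Logic 19, 2005.

\bibitem[Yang et~al.(2025)]{ypcz}
Y.~Yang, T.~Poggio, I.~Chuang, and L.~Ziyin. Topological invariance and breakdown in learning. arXiv:2510.02670, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Theoretical Results}

We use three elementary facts without further comment. Upper box dimension is subadditive under products. A Lipschitz image in $\R^N$ of a set of upper box dimension less than $N$ is Lebesgue null. A Lipschitz map from a subset of a metric space to $\R^N$ extends to a Lipschitz map on the whole space, by McShane's theorem applied to each coordinate.

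``Definable'' means definable in the o-minimal structure $\R_{\rm an}$. The definable sets include the semialgebraic sets and the graphs of real-analytic functions restricted to compact boxes. They are closed under products, Boolean operations and projections. We need the following standard facts \citep{vdd,vddm}.
\begin{enumerate}[label=(T\arabic*),leftmargin=30pt]
\item An infinite definable set contains a nonconstant real-analytic arc.
\item The domain of a definable map is a finite union of embedded $C^1$ submanifolds, on each of which the map is $C^1$.
\item The dimension of a nonempty definable set is the largest $N$ such that some coordinate projection of the set to $\R^N$ has positive Lebesgue measure. Definable bijections preserve dimension. If $Y$ is a definable subset of a product, with fibres $Y_P$, then $\{P:\dim Y_P\ge N\}$ is definable and has dimension at most $\dim Y-N$.
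\end{enumerate}
We also use the following case of \citet[Theorem 3]{ax}.
\begin{enumerate}[label=(Ax),leftmargin=30pt]
\item Let $y_1,\dots,y_k$, $k\ge1$, be real-analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then $\R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\R$.
\end{enumerate}

\subsection{Proof of \Cref{lem:avoid}}

By countable additivity, we may assume that $T$ is compact and restrict attention to $\|\phi\|_\cE\le R$ and $\|\lambda\|\le R$. By Q1 and the bound on the $C^2$ norm, there is a constant $L$ such that, in this range,
\begin{align}
\|\Gamma(\lambda,c_t(\phi))-\Gamma(\lambda',c_t(\phi'))\|&\le L\|\lambda-\lambda'\|+L\int\|\phi-\phi'\|\,dm,\label{eq:L1}\\
\|J_\tau\phi-J_{\tau'}\phi\|&\le L\|\tau-\tau'\|.\label{eq:L2}
\end{align}

\paragraph{Perturbations with little feedback.} Fix $\tau_0\in T$. We apply $J_\tau$ also to scalar functions, with values in $\R^k$. There are smooth functions $\chi_1,\dots,\chi_k$ of arbitrarily small $L^1(m)$ norm such that $J_{\tau_0}\chi_j$ is the $j$-th basis vector. In case (a), let $\chi_j$ be a bump function with values in $[0,1]$ that equals one near $i_j$ and is supported in a small ball about $i_j$. In case (b), let $\chi_1$ be such a bump at $i$, and put $\chi_2(i')=\langle i'-i,u\rangle\chi_1(i')$. The $L^1(m)$ norms tend to zero with the radius, because $m$ has no atoms.

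Replace the $\chi_j$ by polynomials sufficiently close to them in $C^1(\Omega)$. For $v=(v_1,\dots,v_k)\in\R^{kD}$, put $P_v=\sum_j\chi_jv_j$. With these choices there is a compact neighbourhood $T'$ of $\tau_0$ in $T$ such that
\begin{equation}\label{eq:bump}
\|J_\tau P_v\|\ge\tfrac12\|v\|\quad(\tau\in T'),\qquad L\int\|P_v\|\,dm\le\tfrac14\|v\|.
\end{equation}
Let $\mathcal B$ be the set of $\phi$ with $\|\phi\|_\cE\le R$ for which $J_\tau\phi=\Gamma(\lambda,c_t(\phi))$ for some $\tau\in T'$ and $\|\lambda\|\le R$. Call $(\tau,\lambda)$ a witness for $\phi$. Witnesses range over a compact set, so $\mathcal B$ is closed. Finitely many sets $T'$ cover $T$, so it suffices to show that $\mathcal B$ has probability zero.

\paragraph{Dimension count.} Fix any $\psi\in\cE$. Suppose that $\psi+P_v$ and $\psi+P_{v'}$ lie in $\mathcal B$, with witnesses $(\tau,\lambda)$ and $(\tau',\lambda')$. By \eqref{eq:L1}--\eqref{eq:bump},
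\begin{align*}
\tfrac12\|v-v'\|&\le\|J_\tau(\psi+P_v)-J_\tau(\psi+P_{v'})\|\\
&\le\|J_\tau(\psi+P_v)-J_{\tau'}(\psi+P_{v'})\|+L\|\tau-\tau'\|\\
&\le L\|\lambda-\lambda'\|+\tfrac14\|v-v'\|+L\|\tau-\tau'\|.
\end{align*}
Thus $v$ is a Lipschitz function of its witness. The witnesses form a set of upper box dimension less than $(k-1)D+D=kD$. Hence $\{v:\psi+P_v\in\mathcal B\}$ is null in $\R^{kD}$, for every $\psi$.

Let $\mathcal P$ be the space of polynomial maps of degree at most $\max_j\deg\chi_j$. By \eqref{eq:bump}, the map $v\mapsto P_v$ is a linear injection into $\mathcal P$. Fubini's theorem shows that $\mathcal B$ meets every translate of $\mathcal P$ in a Lebesgue null set. Conditionally on the coefficients of higher degree in \eqref{eq:perturb}, the map $\phi$ has a density on one such translate. Therefore $\phi\in\mathcal B$ has probability zero. \qed

\subsection{Proof of \Cref{lem:tangent}}

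Write $F=F_t$ and $A_\alpha=\{(x,c):G_\alpha(F(x,c),c)=x\}$. These sets cover $\R^D\times\cC_t$. Fix $\alpha$, a Lipschitz constant $L\ge1$ for $G_\alpha$, and $(x_0,c_0)\in A_\alpha$. Let $M=\partial_xF(x_0,c_0)$, let $\Pi$ be the orthogonal projection onto $\ker M$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Choose $s>0$ with $\|Mu\|\ge s\|\Pi^\perp u\|$ for all $u$. Let $\mathcal N$ be a product of open balls about $x_0$ and $c_0$ on which
\[
\|\partial_xF-M\|\le\tfrac12\min(s,1/L).
\]

Fix $R\in\mathbb N$, and take $(x,c),(x',c')\in A_\alpha\cap\mathcal N$. Below, $C$ denotes constants that do not depend on these points. Integrating $\partial_xF(\cdot,c)$ along the segment from $x'$ to $x$ gives
\begin{align*}
\|x-x'\|&\le L\|F(x,c)-F(x',c)\|+C\|c-c'\|\\
&\le L\|M\|\,\|\Pi^\perp(x-x')\|+\tfrac12\|x-x'\|+C\|c-c'\|.
\end{align*}
Next put $M_1=\partial_xF(x,c)$ and $M_1'=\partial_xF(x',c')$, and suppose that $M_1v=M_1'v'=0$ with $\|v\|,\|v'\|\le R$. Then
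\[
M(v-v')=(M-M_1)(v-v')+(M_1'-M_1)v'.
\]
Since $\|v-v'\|\le\|\Pi(v-v')\|+s^{-1}\|M(v-v')\|$, property Q3 yields
\[
\|v-v'\|\le\|\Pi(v-v')\|+\tfrac12\|v-v'\|+C\big(\|x-x'\|+\|c-c'\|\big).
\]
Set $\lambda=\Pi^\perp x+\Pi v$ and $\lambda'=\Pi^\perp x'+\Pi v'$. The two estimates combine to
\[
\|x-x'\|+\|v-v'\|\le C\big(\|\lambda-\lambda'\|+\|c-c'\|\big).
\]
So, on the triples under consideration, $(x,v)$ is a Lipschitz function of $(\lambda,c)$. Extend this function to $\R^D\times\cC_t$. By separability, countably many sets $\mathcal N$ cover $A_\alpha$. Letting $\alpha$ and $R$ vary gives the required countable family. \qed

\subsection{Proof of \Cref{thm:main}}\label{app:main}

\paragraph{Dimension.} Put $c=c_t(\phi)$ and $f=F_t(\cdot,c)$. The map $f:S^{(0)}\to S^{(t)}$ is a Lipschitz surjection between compact metric spaces, hence a quotient map. By Q2, the compact sets
\[
S_\alpha=\{x\in S^{(0)}:G_\alpha(f(x),c)=x\}
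\]
cover $S^{(0)}$, and $f$ is bi-Lipschitz on each of them. Thus the fibres are countable, and $S_\alpha$ and $f(S_\alpha)$ have the same covering and Hausdorff dimensions. For a countable union of compact sets in $\R^D$, each of these dimensions is the supremum over the pieces. For covering dimension this is the countable sum theorem \citep{hw}. This proves i.

\paragraph{Multiplicity and homeomorphisms.} Let $k=\lfloor D/(D-d)\rfloor+1$, so that $kd<(k-1)D$. The set $T$ of $k$-tuples of distinct indices is a countable union of compact sets of upper box dimension at most $kd$. If the neurons of $\tau\in T$ all occupy the point $\lambda$ at time $t$, then Q2 gives $\alpha_1,\dots,\alpha_k$ with
\begin{equation}\label{eq:collision}
J_\tau\phi=\big(G_{\alpha_1}(\lambda,c_t(\phi)),\dots,G_{\alpha_k}(\lambda,c_t(\phi))\big).
\end{equation}
For each of the countably many choices of $t,\alpha_1,\dots,\alpha_k$, \Cref{lem:avoid} shows that almost surely no such $(\tau,\lambda)$ exists. This proves ii.

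If $2d<D$, the bound in ii is one. The map $X_t:i\mapsto x_i^{(t)}$ is then a continuous injection of a compact space, and so a homeomorphism onto $S^{(t)}$. Since $\hU^{(t)}=X_{t+1}\circ X_t^{-1}$, this proves iii.

\paragraph{Diffeomorphisms.} Under Q3, the map $X_t$ is $C^1$. Let $T$ be the unit tangent bundle of $I$, a compact manifold of dimension $2d-1<D$. If $dX_t(i)u=0$ for some $\tau=(i,u)\in T$, then
\[
\partial_xF_t\big(\phi(i),c_t(\phi)\big)\,\partial_u\phi(i)=0 .
\]
By \Cref{lem:tangent}, $J_\tau\phi=\Gamma_\beta(\lambda,c_t(\phi))$ for some $\beta$ and $\lambda$. By \Cref{lem:avoid} with $k=2$, almost surely this happens for no $t$ and no $\beta$. Every $X_t$ is therefore an injective $C^1$ immersion of a compact manifold. Such a map is a $C^1$ embedding and is bi-Lipschitz. This proves iv. \qed

\subsection{Proof of \Cref{thm:measure}}

If $Z\subset\R^D$ is Lebesgue null, its preimage under $F_t(\cdot,c)$ lies in $\bigcup_\alpha G_\alpha(Z,c)$, which is null. This proves i.

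For ii, fix $i\in I$. The set $T=\{i\}\times(I\setminus\{i\})$ is a countable union of compact sets of upper box dimension at most $d<D$. By \eqref{eq:collision} with $k=2$ and \Cref{lem:avoid}, almost surely neuron $i$ never meets another neuron. The set of pairs $(\phi,i)$ for which it does is Borel, since it is the union over $t$ and $N$ of the closed sets
\[
\{(\phi,i):x_i^{(t)}=x_j^{(t)}\text{ for some }j\in I\text{ with }\|i-j\|\ge1/N\}.
\]
Fubini's theorem gives the first claim. By inner regularity, choose a countable union $I'$ of compact sets, with $m(I')=1$, consisting of neurons that never meet another. Each $X_t$ is continuous and injective on $I'$, so it is a Borel isomorphism onto the Borel set $X_t(I')$. It carries $m$ to $\mu^{(t)}$. Hence $X_{t+1}\circ X_t^{-1}$ is the required isomorphism. \qed

\subsection{Proof of \Cref{prop:rigid}}

The solutions of \eqref{eq:rigid} in a compact box form a definable set. By (T1), if $\sigma$ is not rigid, some equation \eqref{eq:rigid} has a nonconstant analytic arc of solutions $y(s)=(y_1(s),\dots,y_l(s))$.

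\paragraph{Rational functions of the exponential.} Suppose that such an arc exists. Both $\sigma$ and $\sigma'$ are rational functions of the exponential, so $y=\widetilde H(e^{y})$ along the arc for a semialgebraic map $\widetilde H$. We work in the field of fractions of the analytic functions of $s$, and put $\mathbb K=\R(e^{y_1},\dots,e^{y_l})$.

We claim that each $y_b$ is algebraic over $\mathbb K$. The graph of the coordinate $\widetilde H_b$ is a finite union of sets of the form
\[
\{P_1=\dots=P_r=0,\ Q_1>0,\dots,Q_{r'}>0\}
\]
with real polynomials $P_j,Q_j$. One of these sets contains $(e^{y(s)},y_b(s))$ for uncountably many $s$. By analyticity, its equations $P_j(e^y,y_b)=0$ hold identically. Let $s_0$ be one of these parameters. If all the polynomials $P_j(e^{y(s_0)},\cdot)$ were zero, the set would contain a vertical segment, which is impossible inside a graph. Hence some $P_j(e^y,\cdot)$ is a nonzero polynomial over $\mathbb K$ with root $y_b$. This proves the claim.

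Renumber so that $y_1,\dots,y_k$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. The arc is nonconstant, so $k\ge1$. Every $e^{y_b}$ is algebraic over $\R(e^{y_1},\dots,e^{y_k})$, so $\mathbb K$ has transcendence degree at most $k$. By the claim, so does $\mathbb K(y_1,\dots,y_k)$. This contradicts (Ax).

\paragraph{Random activations.} There are countably many semialgebraic maps $\mathcal H:\R^\kappa\times\R^{2l}\to\R^l$, with varying $\kappa$ and $l$, such that every semialgebraic $H:\R^{2l}\to\R^l$ equals some $\mathcal H(\lambda,\cdot)$. To see this, treat the coefficients in a description of the graph of $H$ as parameters $\lambda$. There are countably many shapes of description. For each shape, the parameters that describe the graph of a map form a semialgebraic set, and we put $\mathcal H=0$ for the other parameters.

Fix one such $\mathcal H$ and $R\in\mathbb N$, and let $N=\kappa+1$. For an analytic $\sigma$, let $Y(\sigma)$ be the set of
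\[
(\lambda,y^1,\dots,y^N)\in\R^\kappa\times([-R,R]^l)^N
\]
such that the $Nl$ numbers $y^j_b$ are distinct and $y^j=\mathcal H(\lambda,\sigma(y^j),\sigma'(y^j))$ for every $j$. This set is definable.

\emph{Step 1: if $\sigma$ is not rigid, then $\dim Y(\sigma)\ge N$ for some $\mathcal H$ and $R$.} Take a nonconstant analytic arc of solutions. Delete its constant coordinates, and keep one copy of each repeated coordinate function. The remaining coordinates solve another equation of the form \eqref{eq:rigid}, obtained by substituting constants and repeated arguments in $H$. They are distinct nonconstant analytic functions, so at some parameter they have distinct values and nonzero derivatives. On a short interval they are therefore injective, with disjoint bounded ranges. Choose $\mathcal H$, $\lambda$ and $R$ for this equation and this interval. Any $N$ distinct parameters in the interval give a point of $Y(\sigma)$. The projection of $Y(\sigma)$ to $(y^1_1,\dots,y^N_1)$ thus has interior, and (T3) proves Step 1.

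\emph{Step 2: for each analytic $\sigma$, the polynomials $P$ of degree less than $2Nl$ with $\dim Y(\sigma+P)\ge N$ form a null set.} Consider the definable set
\[
\mathbf Y=\{(P,\lambda,y^1,\dots,y^N):(\lambda,y^1,\dots,y^N)\in Y(\sigma+P)\}.
\]
Map a point of $\mathbf Y$ to $\lambda$ together with the $2Nl$ values of $\sigma+P$ and $(\sigma+P)'$ at the numbers $y^j_b$. This definable map is injective. Indeed, the image determines each $y^j$ through $\mathcal H$. It then determines $P$ and $P'$ at $Nl$ distinct points, and hence $P$, by Hermite interpolation. So $\dim\mathbf Y\le\kappa+2Nl$. By (T3), the polynomials in question form a definable set of dimension at most $\kappa+2Nl-N=2Nl-1$. This proves Step 2.

\emph{Step 3.} Let $\sigma$ be the random activation. The event $\dim Y(\sigma)\ge N$ is measurable for its completed law. Indeed, membership in $Y(\sigma)$ is a Borel condition jointly in the point and the coefficients $(\zeta_j)$. Projections of Borel sets are universally measurable, so Fubini's theorem shows that the Lebesgue measure of each coordinate projection of $Y(\sigma)$ is a measurable function of the coefficients. Measurability of the event now follows from (T3).

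Condition on the $\zeta_j$ with $j\ge2Nl$. The other coefficients have a joint density, so Step 2 shows that the event has probability zero. There are countably many pairs $(\mathcal H,R)$, and Step 1 completes the proof. \qed

\subsection{Proof of \Cref{thm:network}}

\paragraph{Coupling and smoothness.} Let the context be the finite list
\[
c_t=\big(z_{s,b}(\theta^{(s)}),\,r_{s,b}\big)_{s<t,\;b},
\]
and let $\cC_t$ be the Euclidean space of all lists of this shape. For any $c\in\cC_t$ and any starting point $x$, equations \eqref{eq:grad} and \eqref{eq:opt} determine a trajectory up to time $t$. Let $F_t(x,c)$ be its endpoint. This is a composition of locally Lipschitz maps. For a smooth optimizer, these maps have locally Lipschitz derivatives, which gives Q3.

Call a function of $\phi$ \emph{controlled} if, on each ball of $\cE$, it is bounded and Lipschitz with respect to $\int\|\phi-\phi'\|\,dm$. We show by induction that $c_t$, $\theta^{(t)}$ and the gradients $g_\theta^{(s)}$, $s<t$, are controlled. This is clear at $t=0$. If it holds at time $t$, then on each ball the points $x_i^{(t)}=F_t(\phi(i),c_t(\phi))$ are uniformly bounded, and
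\[
\int\|x_i^{(t)}(\phi)-x_i^{(t)}(\phi')\|\,dm(i)\le C\int\|\phi-\phi'\|\,dm .
\]
The outputs $o_b$ and their derivatives in $\theta$ are $m$-integrals of locally Lipschitz functions of $(x_i^{(t)},\theta^{(t)})$, so they are controlled. Since $\ell_t$ and $z_{t,b}$ are $C^2$ and $\Psi_t$ is locally Lipschitz, so are $r_{t,b}$, $g_\theta^{(t)}$, $\theta^{(t+1)}$ and $c_{t+1}$. This proves Q1.

\paragraph{Finite fibres.} Fix $t\ge1$, a context $c=(z_{s,b},r_{s,b})$ and a target $x^*=(w^*,a^*)$. Let $l$ be the number of pairs $(s,b)$ with $s<t$. Given any $(u,u')\in\R^{2l}$, put $a^{(t)}=a^*$ and $w^{(t)}=w^*$. Define the following quantities for all $s<t$, one line after another:
\begin{align*}
g_a^{(s)}&=\textstyle\sum_bu_{s,b}\,r_{s,b},\\
a^{(s)}&=\rho_s^{-1}\big(a^{(s+1)}+\eta_s\Psi_s(g_a^{(0)},\dots,g_a^{(s)})\big),\\
g_w^{(s)}&=\textstyle\sum_b\langle a^{(s)},r_{s,b}\rangle\,u'_{s,b}\,z_{s,b},\\
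w^{(s)}&=\rho_s^{-1}\big(w^{(s+1)}+\eta_s\Psi_s(g_w^{(0)},\dots,g_w^{(s)})\big).
\end{align*}
The second and fourth lines are backward recursions, with the optimizer data of the respective block. All these quantities are semialgebraic functions of $(u,u')$, and so is
\[
H(u,u')=\big(\langle w^{(s)},z_{s,b}\rangle\big)_{s<t,\;b}.
\]

Now suppose that $F_t(x,c)=x^*$, and let $y\in\R^l$ list the pre-activations along the trajectory of $x$. By \eqref{eq:grad} and \eqref{eq:opt}, the four lines evaluated at $(u,u')=(\sigma(y),\sigma'(y))$ reproduce that trajectory. Thus $y$ determines $x$, and $y=H(\sigma(y),\sigma'(y))$. When $x$ ranges over a bounded set, so does $y$. Rigidity leaves finitely many possibilities for $y$, and hence for $x$.

\paragraph{Branches.} Let $B$ be a closed ball in $\R^D\times\cC_t$. Pre-activations are bounded on $B$, so $F_t|_B$ is definable. For $j\ge1$, let $G_{B,j}(x^*,c)$ be the $j$-th element, in lexicographic order, of the finite set
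\[
\{x:(x,c)\in B,\ F_t(x,c)=x^*\},
\]
whenever that element exists. Each $G_{B,j}$ is definable. By (T2), its domain is a finite union of embedded submanifolds on which it is $C^1$. A $C^1$ map on an embedded submanifold is Lipschitz, for the ambient distance, near each point of that submanifold. So the domain is a countable union of sets on which $G_{B,j}$ is Lipschitz. Extend these restrictions to $\R^D\times\cC_t$. Letting $j$ vary, and letting $B$ run through the balls of integer radius about zero, proves Q2. \qed

\subsection{Proof of \Cref{prop:width}}

Fix $\phi$ for which \Cref{thm:main}.iv holds. The maps $F_t$ just constructed do not depend on $m$. Let $c_t^h$ be the context obtained with $m_h$ in place of $m$.

By induction on $t$, the contexts, the parameters $\theta^{(t)}$ and the earlier $\theta$-gradients converge, as $h\to\infty$, to those obtained with $m$. Indeed, given convergence at time $t$, the continuous integrands defining $o_b$ and $\partial_\theta o_b$ converge uniformly on $I$. Since $m_h\to m$ weakly, their integrals converge. The quantities at time $t+1$ are continuous functions of these integrals and the earlier quantities.

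By Q1 and Q3, $F_t(\phi(\cdot),c_t^h)\to F_t(\phi(\cdot),c_t(\phi))$ in $C^1(\Omega)$. As $\Omega$ is convex, the Lipschitz constant of the difference tends to zero. The limit is bi-Lipschitz on $I$, so the approximating maps are uniformly bi-Lipschitz on $I$ for large $h$. Take the worst constants over $t\le t_0$. \qed

\subsection{Proof of \Cref{prop:fresh}}

Condition on the past, and drop $t$ from $z_{t,b}$, $r_{t,b}$ and $\eta_t$. By \eqref{eq:grad}, each SGD step is the restriction of a locally Lipschitz map of $\R^D$. So $S^{(t)}$ is a compact Lipschitz image of $I$, and it suffices to show that the step is almost surely injective on it.

Suppose that distinct points $x=(w,a)$ and $\tilde x=(\tilde w,\tilde a)$ of $S^{(t)}$ have the same image. If $w=\tilde w$, they have the same gradient $g_a$, which forces $a=\tilde a$. Hence
\[
0\ne w-\tilde w=\eta\sum_b\gamma_bz_b,\qquad
\gamma_b=\langle a,r_b\rangle\sigma'(\langle w,z_b\rangle)-\langle\tilde a,r_b\rangle\sigma'(\langle\tilde w,z_b\rangle).
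\]
For some $b$ we have $\eta\gamma_b\ne0$, and then $z_b$ belongs to
\[
Z_b=\Big\{s\Big(w-\tilde w-\eta\sum_{b'\ne b}\gamma_{b'}z_{b'}\Big):s\in\R,\ x,\tilde x\in S^{(t)}\Big\}.
\]
This set is a locally Lipschitz image of $\R\times I\times I$, so it is null in $\R^p$ because $2d+1<p$. Each $r_{b'}$ depends only on the past and on example $b'$. Thus $Z_b$ is determined by the past and the examples other than $b$, and $z_b\in Z_b$ has probability zero. Take the union over $b$ and $t$. \qed

\subsection{Proof of \Cref{prop:sharp}}\label{app:sharp}

Let $k=\lfloor D/(D-d)\rfloor\ge2$, $p=D-1$ and $q=1$. Take inputs $z_b=(s_b,0,\dots,0)$, labels $y_b^*$ and the loss $\frac12\sum_b(o_b-y_b^*)^2$. The first step is a smooth function $f(x,o)$ of the neuron and the output vector $o$. Writing $\psi(u)=\eta\sum_by_b^*\sigma(s_bu)$ and $x=(w_1,\dots,w_p,a)$, we have
\[
f(x,0)=\big(w_1+a\psi'(w_1),\,w_2,\dots,w_p,\,a+\psi(w_1)\big).
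\]

\paragraph{Choice of data.} The data can be chosen so that
\[
\psi(j)=0,\qquad\psi'(j)=-j,\qquad\psi''(j)=-1\qquad(j=1,\dots,k).
\]
Otherwise, some nontrivial linear combination $\Lambda$ of these $3k$ evaluation functionals would vanish on $u\mapsto\sigma(su)$ for every $s$. All odd Taylor coefficients of the sigmoid at zero are nonzero. Differentiating in $s$ at zero therefore shows that $\Lambda$ vanishes on all odd polynomials. By Hermite interpolation at $\pm1,\dots,\pm k$, odd polynomials realize arbitrary values of the $3k$ functionals, a contradiction.

With these data, $f(\cdot,0)$ sends each point $\bar x_j=(j,0,\dots,0,1)$ to $(0,\dots,0,1)$. Its Jacobian $M_j$ at $\bar x_j$ has determinant $-j^2\ne0$.

\paragraph{Choice of initialization.} Since $k(D-d)\le D$, we can choose $k$ disjoint blocks of $D-d$ coordinates. Let $E_j$ be the $d$-plane on which the $j$-th block vanishes. The linear map
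\begin{equation}\label{eq:onto}
E_1\times\dots\times E_k\to\R^{(k-1)D},\qquad(v_j)_j\mapsto(v_j-v_k)_{j<k},
\end{equation}
has a kernel isomorphic to $\bigcap_jE_j$, of dimension $D-k(D-d)$. Its rank is therefore $(k-1)D$, so it is onto.

Choose a smooth embedding $\phi_0$ of the sphere and distinct points $i_0,\dots,i_k$ such that $\phi_0(i_0)=0$ and, for $j\ge1$, $\phi_0(i_j)=\bar x_j$ with tangent plane $M_j^{-1}E_j$. Such an embedding is obtained from the standard one by a diffeomorphism of $\R^D$. Since $D\ge2$, we can first move the finitely many points into place and then rotate a small ball about each.

For $\phi=\phi_0$ and $o=0$, the map
\[
I^k\to\R^{(k-1)D},\qquad(i'_1,\dots,i'_k)\mapsto\big(f(\phi(i'_j),o)-f(\phi(i'_k),o)\big)_{j<k},
\]
vanishes at $(i_1,\dots,i_k)$, and by \eqref{eq:onto} it is a submersion there. Such a zero persists under $C^1$-small perturbations. Hence there is $\delta>0$, independent of $m$, with the following property. If $\|\phi-\phi_0\|_\cE<\delta$ and $\|o\|<\delta$, then $\phi$ embeds $I$, and $f(\phi(\cdot),o)$ sends $k$ distinct indices to one point. Moreover, it is an immersion at these indices, with pairwise different tangent planes.

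Choose $m$ with a positive density, so concentrated near $i_0$ that the output at $\phi_0$ satisfies $\|o\|<\delta$. This is possible because $a=0$ at $\phi_0(i_0)$. The output is continuous in $\phi$, so the collision occurs for all $\phi$ in a neighbourhood of $\phi_0$.

\paragraph{Change of topology.} Two embedded $d$-discs in $S^{(1)}$ pass through the collision point with different tangent planes. If $S^{(1)}$ were a topological $d$-manifold, invariance of domain would make the first disc a neighbourhood of this point in $S^{(1)}$. It would then contain a neighbourhood of the point in the second disc, and the tangent planes would agree. So $S^{(1)}$ is not homeomorphic to the sphere. \qed

\subsection{Proof of \Cref{prop:necessary}}

For i, the Hessian of $V$ has eigenvalues in $(0,K]$, so $\nabla V$ is $K$-Lipschitz. Properties Q1 and Q3 hold with a trivial context. The step is
\[
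x\mapsto\Big(1-\frac{\eta K}{\sqrt{1+\|x\|^2}}\Big)x .
\]
For $\eta K>1$, it sends the whole sphere of radius $\sqrt{\eta^2K^2-1}$ about the origin to zero, although its Jacobian is invertible almost everywhere. An embedded circle with a point strictly inside this sphere and a point strictly outside it meets the sphere at least twice. These embeddings form a nonempty open set.

For ii, use the data of \Cref{app:sharp} with $k=2$, and the linear loss $-\sum_by_b^*o_b$. The first step is then $f(\cdot,0)$ for every initialization. Any embedded circle through $\bar x_1$ and $\bar x_2$ has these two points identified. \qed

\end{document}
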